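# On Signed Weights and Optimal Rates for Median and Majority-Vote Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The coordinate-wise median and its one-bit form, majority vote, protect distributed gradient descent from faulty machines without knowing how many there are. With $m$ machines, $n$ examples per machine and an $\alpha$ fraction of faults, the optimal error is of order $\alpha/\sqrt n+1/\sqrt{nm}$. Skewed gradient noise adds a bias of order $1/n$, so existing guarantees reach the optimal rate only if the noise is symmetric or $m\lesssim n$. We remove this restriction by multiplying each example's loss by an independent, occasionally negative weight $W$ with $\mathbb E\sin(tW)=t$ near $t=0$. One distribution of weights lowers the bias to $n^{-(p-1)/2}$ under $p$ moments and makes it exponentially small for bounded noise, with no knowledge of the noise scale. If a bound on the noise is known, a small added perturbation makes the bias exactly zero. We obtain the optimal dependence on $\alpha,n,m$ for median gradient descent, and a linear speedup for majority vote under asymmetric noise. Lower bounds show that negative weights are necessary and that neither the exponent $(p-1)/2$ nor the exponential form can be improved.

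## 1 Introduction

Training on many machines is attractive because the statistical error of the pooled gradient falls as machines are added. When some machines may send arbitrary messages, averaging is unsafe, and a standard replacement is the coordinate-wise median. Yin et al. (2018) proved that median gradient descent has error

$$
\tilde O\Big(\frac{\alpha}{\sqrt n}+\frac1{\sqrt{nm}}+\frac1n\Big),\tag{1}
$$

and that no algorithm can improve the first two terms. Bernstein et al. (2018, 2019) studied the sign of the median, which needs one bit per coordinate from each machine. They proved that it reduces the noise by a factor $\sqrt m$ when the noise is symmetric and unimodal.

Both results are limited by the gap between the median and the mean of a mini-batch gradient. This gap is the last term of (1). It does not shrink with $m$, so machines beyond the first $n$ bring no improvement in the rate. Federated learning, with many devices holding little data each, lies in this regime.

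The known remedies give something up. The trimmed mean of Yin et al. needs an upper bound on $\alpha$ and real-valued messages. Injected noise moves the median toward the mean, but it must be calibrated to the scale of the gradients and it raises the variance (Chen et al., 2020; Tang et al., 2024). To our knowledge, the following question has remained open: *can the median and majority vote attain the optimal rate when $m\gg n$ and the noise is not symmetric?*

Our answer starts from a tool built for another purpose. To simulate stochastic differential equations for RMSprop and Adam, Malladi et al. (2022) use the SVAG operator of Li et al. (2021), which combines two stochastic gradients with one positive and one negative coefficient. They show that it preserves the mean and produces the low skewness their theory needs, without access to the noise distribution. We ask how much asymmetry signed coefficients can remove if the variance must stay essentially fixed. Our contributions are as follows.

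1. We construct a random weight with mean one and arbitrarily small variance whose higher odd moments all vanish (Lemma 4.1). The sign of a gradient computed with these weights has very little bias, and none in one case (Theorem 4.3). No density or non-lattice condition is needed.
2. We replace the $1/n$ in (1) by $n^{-(p-1)/2}$, by $e^{-\Omega(n)}$, or by $0$, according to the noise condition (Theorems 5.2 and 5.4). The range of optimality grows from $m\lesssim n$ to $m\lesssim n^{p-2}$, to $m\le e^{\Omega(n)}$, or to all $m$.
3. In the same ranges, we prove the $\sqrt m$ noise reduction for majority vote without symmetry or unimodality (Theorem 5.5). We also obtain a median-of-means estimator with the optimal contamination rate under any number $p>2$ of moments (Corollary 5.7).
4. We prove that nonnegative weights cannot remove the $1/n$ term, and that the remaining bias terms have the best possible form (Section 6).

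## 2 Preliminaries

We apply $\operatorname{sign}$ coordinate-wise, with $\operatorname{sign}(0)=0$, and write $\operatorname{sinc}(x)=\sin(x)/x$.

### 2.1 Machines and Adversary

The loss on a random example is a random function $f$ of $\theta\in\mathbb R^d$. The objective is $F=\mathbb Ef$, and $\nabla F=\mathbb E\nabla f$. Machine $j\in[m]$ holds $n$ independent copies $f_{1j},\dots,f_{nj}$ of $f$, independent across machines.

**Definition 2.1 (Byzantine Adversary).** An $\alpha$-adversary sees all data and all random choices of the machines. It then selects at most $\alpha m$ machines and replaces their messages arbitrarily.

In *median gradient descent*, each machine sends its average gradient and the server steps along the coordinate-wise median. In *majority vote*, each machine sends the sign of its average gradient and the server steps along the sign of their sum.

### 2.2 Assumptions on the Gradient Noise

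Fix $\theta$ and a coordinate, and write the per-example partial derivative as $g=\mu+z$, with $\mathbb Ez=0$ and $\mathbb Ez^2=\sigma^2$.

**Definition 2.2 (Noise Conditions).** We consider three conditions. Each comes with a *dither level* $b$ and a *residual* $r$.

| | Condition | $b$ | $r$ |
|---|---|---|---|
| (N1) | $\lvert z\rvert\le B$, with $B>0$ known | $8B/\tau$ | $0$ |
| (N2) | $\lvert z\rvert\le K\sigma$ | $0$ | $\exp(-c_0n/K^2)$ |
| (N3) | $\mathbb E\lvert z\rvert^p\le(K\sigma)^p$, with $p>2$ | $0$ | $K^pn^{1-p/2}$ |

The positive constants $\tau$ and $c_0$ are fixed in Section 4. The *noise scale* is $s=\sqrt{\sigma^2/n+b^2/n^2}$.

Under (N2) and (N3), the machines and the aggregation rule use no knowledge of $\sigma$, $K$, $p$ or $\alpha$. Different coordinates may have very different scales. Condition (N3) with $p=3$ is the bounded absolute skewness assumption of Yin et al., and in that case $sr=K^3\sigma/n$ is the last term of (1).

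## 3 Related Work

**Medians and skewness.** Yin et al. (2018) and Minsker (2019) control the median of batch means by the Berry–Esseen theorem. Its $n^{-1/2}$ error is the source of the $1/n$ term and does not improve with more moments. Karimireddy et al. (2021) exhibit skewed noise on which the median fails even with no faulty machine. De Juan and Mazuelas (2025) show that median-of-means is suboptimal for light-tailed data under contamination. Paz et al. (2026) study the worst-case robustness of majority vote as an aggregator of given binary votes. Our concern is the bias of the votes themselves.

**Other remedies.** Trimmed means attain optimal contamination rates when tuned to the contamination level (Lugosi and Mendelson, 2021). Under a covariance bound alone, Zhu et al. (2023) obtain a Byzantine term of order $\sqrt{\alpha/n}$. Qiao and Valiant (2018) obtain $\alpha/\sqrt n$ for learning discrete distributions from batches. For data in a known range $[-B,B]$, one can also round each example randomly to $\pm B$ and use a classical median-unbiased estimator for the binomial. The resulting noise scale is $B/\sqrt n$, whereas ours is $\sigma/\sqrt n+B/n$.

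**Origins of the technique.** Beyond SVAG, Klartag and Sodin (2012) showed that signed coefficients improve the normal approximation of centered sums to order $1/n$. The wild bootstrap uses multipliers with a prescribed third moment (Mammen, 1993), and nonlinear transformations can remove the leading skewness term (Hall, 1992). Prescribing a Fourier transform on a whole neighborhood of the origin is the idea behind flat-top kernels (Politis and Romano, 1999). Band-limited characteristic functions come from quantization theory (Widrow and Kollár, 2008). We have not seen the multiplier of Lemma 4.1 or the bound of Theorem 4.3 in earlier work.

## 4 Symmetrizing the Gradient Noise

### 4.1 Warm-Up: Cancelling the Third Moment

This subsection is motivation only. If $\sum_iw_i=1$, then $\sum_iw_ig_i$ has mean $\mu$, variance $\sigma^2\sum_iw_i^2$ and third cumulant $\mathbb Ez^3\sum_iw_i^3$. A formal Edgeworth expansion places its median near

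$$
\mu-\frac{\mathbb Ez^3}{6\sigma^2}\cdot\frac{\sum_iw_i^3}{\sum_iw_i^2}.
$$

For uniform weights the last ratio is $1/n$.

SVAG takes two weights with $w_1^2+w_2^2=\ell^2$, which forces $w_1^3+w_2^3=(3\ell^2-1)/2$. The standardized skewness is $O(1/\ell)$, but the standard deviation grows like $\ell$, so the median does not move closer to $\mu$. With more weights the two quantities decouple. Eight weights equal to $1/6$ and one equal to $-1/3$ sum to one, and their cubes sum to zero.

The fifth cumulant remains, and so do lattice effects. To handle all orders together, we draw the weights at random. The imaginary part of the characteristic function of $Wz$ is $\mathbb E\sin(tWz)$. If $\mathbb E\sin(tW)$ were linear in $t$, this would be a multiple of $\mathbb Ez=0$, and $Wz$ would be symmetric. A bounded function cannot have nonzero constant slope everywhere. It can near the origin, however, and a sum of many terms depends mostly on low frequencies.

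### 4.2 The Weighted Gradient and Its Vote

**Lemma 4.1 (Multiplier).** For every $\varepsilon\in(0,1]$ there are $\tau\in(0,1/2]$, $\kappa>0$ and a random variable $W$ with all moments finite such that

1. $\mathbb E\sin(tW)=t$ for $|t|\le\tau$;
2. $\mathbb EW=1$ and $\mathbb EW^2\le1+\varepsilon$;
3. $|\mathbb Ee^{itW}|\le1-\kappa\min(t^2,1)$ for all $t$.

Appendix A gives the construction. We fix one such $W$ for the rest of the paper. The positive constants $c,C,c_0,n_0$ depend only on its law, except that under (N3) $c$ and $C$ may also depend on $p$. The values of $c$ and $C$ may change from line to line.

Let $\xi$ have density $\frac3{2\pi}\operatorname{sinc}^4(x)$. It is symmetric, with variance $3/4$. Its characteristic function $\chi$ is proportional to the fourfold convolution of the indicator of $[-1,1]$. Hence $\chi\ge0$, and $\chi$ vanishes outside $[-4,4]$.

**Definition 4.2 (Weighted Report).** A machine with partial derivatives $g_1,\dots,g_n$ draws independent copies $W_1,\dots,W_n$ of $W$ and an independent $\xi$. It reports

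$$
G=\sum_{i=1}^nW_ig_i+b\,\xi,\qquad D=\sum_{i=1}^nW_i .
$$

Its *vote* at $x\in\mathbb R$ is $\operatorname{sign}(G-xD)$.

The weights are shared by all coordinates, so the report costs one gradient evaluation of $\sum_iW_if_i$. The vote at $x=\mu-u$ is the sign of

$$
Y(u)=\sum_{i=1}^nW_i(z_i+u)+b\,\xi .
$$

**Theorem 4.3 (Votes Point Toward the Mean).** Let $n\ge n_0$, and assume one of (N1)–(N3).

1. If $s>0$ and $0\le u\le12s$, then $\mathbb E\operatorname{sign}\big(Y(u)-nu/2\big)\ge c\,u/s-Cr$.
2. If $u>0$ and $u\ge12s$, then $\mathbb E\operatorname{sign}\big(Y(u)-nu/2\big)\ge3/4$.
3. Under (N1), the distribution of $Y(0)$ is exactly symmetric.

*Proof Sketch.* The expected sign is an integral of the imaginary part of the characteristic function. At low frequencies, Lemma 4.1(1) leaves two sources of asymmetry. One is proportional to $u$ and is smaller than the main term by a factor of order $n$. The other comes from examples with $|t(z+u)|>\tau$, and is controlled by the $p$-th moment. High frequencies are removed by the dither or damped by Lemma 4.1(3). Appendix B has the full proof. ∎

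**Remark 4.4.** Applying part 1 at $u=0$ to $z$ and to $-z$ gives $|\mathbb E\operatorname{sign}Y(0)|\le Cr$, in place of the Berry–Esseen bound $O(n^{-1/2})$. The cost in variance is small, since $\operatorname{Var}(Y(0)/n)\le(1+\varepsilon)\sigma^2/n+b^2/n^2$.

## 5 Optimal Rates for Median and Majority Vote

### 5.1 The Median of Weighted Reports

**Definition 5.1 (Signed Median).** Given pairs $(G_j,D_j)_{j\le m}$, the *tally* and the *signed median* are

$$
V(x)=\frac1m\sum_{j=1}^m\operatorname{sign}(G_j-xD_j),\qquad\hat\mu=\inf\{x:V(x)\le0\}.
$$

We set $\hat\mu=0$ if the infimum is not finite.

The signed median is found by sorting the ratios $G_j/D_j$. When all $D_j$ are positive, it is an ordinary median of these ratios.

**Theorem 5.2 (Accuracy of the Signed Median).** Assume one of (N1)–(N3). Let $n\ge n_0$, $\alpha\le1/3$, $\delta\in(0,1)$ and $m\ge C\log(2/\delta)$, and put

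$$
\Delta=Cs\Big(\alpha+\sqrt{\frac{\log(2/\delta)}m}+r\Big).
$$

With probability at least $1-\delta$, the following holds for every $\iota\ge0$. Suppose at most $\alpha m$ reports are replaced arbitrarily, and every other $G_j$ is changed by at most $n\iota/2$. Then $V(x)$ has the sign of $\mu-x$ whenever $|x-\mu|>\Delta+\iota$. In particular, $|\hat\mu-\mu|\le\Delta+\iota$.

*Proof.* For the unaltered reports, $Y_j(u)-nu/2$ is an affine function of $(G_j,D_j)$. Half-planes have VC dimension 3. By the VC inequality, with probability at least $1-\delta$,

$$
\sup_{u\in\mathbb R}\Big|\frac1m\sum_j\operatorname{sign}\big(Y_j(u)-\tfrac{nu}2\big)-\mathbb E\operatorname{sign}\big(Y(u)-\tfrac{nu}2\big)\Big|\le\omega:=C\sqrt{\frac{\log(2/\delta)}m}.\tag{2}
$$

The assumption on $m$ gives $\omega<1/12$.

Let $u=\mu-x>\Delta+\iota$. A perturbed report votes at least $\operatorname{sign}(Y_j(u)-nu/2)$, and a replaced report lowers its vote by at most 2. Therefore

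$$
V(x)\ge\mathbb E\operatorname{sign}\big(Y(u)-nu/2\big)-\omega-2\alpha .
$$

If $u\ge12s$, the right side is at least $3/4-\omega-2/3>0$. Otherwise it is at least $cu/s-Cr-\omega-2\alpha$, which is positive because $u>\Delta$. The case $x>\mu$ follows by replacing $(z,\xi)$ with $(-z,-\xi)$. ∎

**Remark 5.3.** Under (N3) with $\alpha\le1/4$, the server may use the ordinary median of the ratios. To see this, count machines with $D_j\le0$ as Byzantine. Since $W$ has all moments, $\Pr(D\le0)\le\min(1/n,C_qn^{-q})$ for every $q$. By Hoeffding's inequality, this adds only $O(r+\omega)$ to $\alpha$.

### 5.2 Median Gradient Descent

As in Yin et al., each machine reuses one data set in all rounds. It also draws its weights and dither only once. Let $\hat g(\theta)$ be the coordinate-wise signed median of the reports at $\theta$.

**Theorem 5.4.** Let $\Theta\subset\mathbb R^d$ be compact and convex, and let $\nabla f$ be $L$-Lipschitz on $\Theta$ almost surely. Suppose one of (N1)–(N3) holds, with the same $B$, $K$, $p$, for all coordinates and all $\theta\in\Theta$. Suppose also that $\mathbb E\|\nabla f(\theta)-\nabla F(\theta)\|_2^2\le\bar\sigma^2$ on $\Theta$, with $\bar\sigma>0$. Put

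$$
\Lambda=d\log\big(2+dnm^2L\operatorname{diam}(\Theta)/\bar\sigma\big)+\log(2/\delta).
$$

If $n\ge n_0$, $\alpha\le1/4$ and $m\ge C\Lambda$, then with probability at least $1-\delta$, against every $\alpha$-adversary,

$$
\sup_{\theta\in\Theta}\|\hat g(\theta)-\nabla F(\theta)\|_2\le\bar\Delta:=C\Big(\frac{\bar\sigma}{\sqrt n}+\frac{\sqrt d\,b}n\Big)\Big(\alpha+\sqrt{\frac\Lambda m}+r\Big).
$$

Suppose moreover that $\lambda I\preceq\nabla^2F\preceq LI$ on $\Theta$ for some $\lambda>0$, and let $\theta^*$ minimize $F$ over $\Theta$. On the same event, the projected iterates $\theta_{t+1}=\Pi_\Theta(\theta_t-\hat g(\theta_t)/L)$ satisfy

$$
\|\theta_T-\theta^*\|_2\le(1-\lambda/L)^T\|\theta_0-\theta^*\|_2+\bar\Delta/\lambda .
$$

The proof is in Appendix C.1. The table compares the result with (1), treating $d$, $K$ and $B/\bar\sigma$ as constants.

| Method | Noise | Term added to $\frac\alpha{\sqrt n}+\frac1{\sqrt{nm}}$ | Negligible for |
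|---|---|---|---|
| Unweighted median | any $p\ge3$ | $1/n$ | $m\lesssim n$ |
| Weighted | (N3) | $n^{-(p-1)/2}$ | $m\lesssim n^{p-2}$ |
| Weighted | (N2) | $e^{-\Omega(n)}$ | $m\le e^{\Omega(n)}$ |
| Weighted and dithered | (N1) | $0$ | all $m$ |

### 5.3 Majority Vote

In each round, every machine draws $n$ fresh examples, fresh weights and a fresh dither, and sends $\operatorname{sign}(G_j)$. The server's rule is unchanged:

$$
\theta_{t+1}=\theta_t-\eta\operatorname{sign}\Big(\sum_j\operatorname{sign}(G_j)\Big).
$$

**Theorem 5.5.** Suppose $F(\theta+h)\le F(\theta)+\langle\nabla F(\theta),h\rangle+\frac{L_\infty}2\|h\|_\infty^2$ for all $\theta,h$, and $F(\theta_0)-\inf F\le F_0$. Suppose one of (N1)–(N3) holds, with the same $B$, $K$, $p$, for all coordinates and all $\theta$, and that coordinate $k$ has variance at most $\sigma_k^2$. Let $n\ge n_0$, $m\ge C$, $\alpha\le1/3$ and $\eta=\sqrt{2F_0/(L_\infty T)}$. Against an $\alpha$-adversary that acts in each round without seeing future rounds,

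$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|_1\le\sqrt{\frac{8L_\infty F_0}T}+C\Big(\frac{\sum_k\sigma_k}{\sqrt n}+\frac{db}n\Big)\Big(\alpha+\frac1{\sqrt m}+r\Big).
$$

*Proof.* Condition on the past and fix a coordinate $k$ with partial derivative $\mu$. The server uses $\operatorname{sign}V(0)$. Apply Theorem 5.2 with $\delta=1/4$ and $\iota=0$, and let $\Delta_k$ be its bound evaluated at $\sigma_k$.

If $|\mu|>\Delta_k$, the sign is correct with probability at least $3/4$, so $\mathbb E[\mu\operatorname{sign}V(0)]\ge|\mu|/2$. Otherwise this expectation is at least $-|\mu|\ge|\mu|/2-\frac32\Delta_k$. By smoothness,

$$
\mathbb EF(\theta_{t+1})\le\mathbb EF(\theta_t)-\frac\eta2\mathbb E\|\nabla F(\theta_t)\|_1+\frac{3\eta}2\sum_k\Delta_k+\frac{L_\infty\eta^2}2 .
$$

Summing over $t$ and substituting $\eta$ gives the claim. ∎

Take $\alpha=0$. Under (N2), a batch size of $O(K^2\log m)$ recovers the noise term $\sum_k\sigma_k/\sqrt{nm}$ that Bernstein et al. (2018) proved for symmetric unimodal noise. Under (N1), the bound tends to zero as $m,T\to\infty$ at a constant batch size.

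### 5.4 Mean Estimation

The report is linear in the data, so the same weights work in all directions at once. This gives the optimal dependence on dimension with no logarithmic loss, although the estimator is not computationally efficient.

**Corollary 5.6.** Let $g\in\mathbb R^d$ have mean $\mu$ and covariance $\Sigma$. Suppose all one-dimensional projections of $g-\mu$ satisfy (N2), or all satisfy (N3), with the same $K$, $p$. Let $n\ge n_0$, $\alpha\le1/3$ and $m\ge C(d+\log(2/\delta))$. There is a function $\hat\mu$ of the $m$ reports, with no tuning parameter, such that with probability at least $1-\delta$,

$$
\|\hat\mu-\mu\|_2\le C\sqrt{\frac{\|\Sigma\|_{\rm op}}n}\Big(\alpha+\sqrt{\frac{d+\log(2/\delta)}m}+r\Big).
$$

Next, suppose an $\epsilon$ fraction of individual examples is corrupted. The Berry–Esseen analysis of median-of-means gives $\min_n(\epsilon\sqrt n+1/n)\asymp\epsilon^{2/3}$, however many moments exist. Signed weights give the optimal exponent $1-1/p$.

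**Corollary 5.7.** Assume (N3), and let at most $\epsilon N$ of $N$ independent copies of $g$ be replaced arbitrarily. Put $\bar\epsilon=\epsilon+\log(2/\delta)/N$, and suppose $K^2\bar\epsilon^{\,1-2/p}\le c$. With probability at least $1-\delta$, the signed median over blocks of size $n=\lceil n_0K^2\bar\epsilon^{\,-2/p}\rceil$ satisfies

$$
|\hat\mu-\mu|\le C\sigma\Big(K\epsilon^{1-1/p}+\sqrt{\log(2/\delta)/N}\Big).
$$

Both corollaries are proved in Appendix C.2.

## 6 Limits of Symmetrization

The proofs for this section are in Appendix D. The first result shows that the weights must take negative values.

**Theorem 6.1 (Nonnegative Weights Fail).** Let $z_i+1$ be independent standard exponential variables, and let $w\ne0$ have nonnegative entries. Let $Z'$ be an independent centered Gaussian with variance at most $\|w\|_2^2$, possibly zero. For $0\le u\le1/(1280n)$,

$$
\mathbb E\operatorname{sign}\Big(\sum_iw_i(z_i+u)+Z'\Big)\le-\frac1{640\sqrt n}.
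$$

Thus, as $m\to\infty$, honest machines outvote a true gradient of size $1/(1280n)$. By conditioning, the same holds for random nonnegative weights independent of the data. This noise satisfies (N3) for every $p$, so with signed weights its bias decays faster than any power of $n$.

The next result applies to every algorithm, including those that know $\alpha$ and receive all the data. It concerns mean estimation, which is learning with the loss $\frac12(\theta-g)^2$. The proof is the standard two-point argument, and part 1 is the bounded analogue of a Gaussian lower bound of Yin et al.

**Theorem 6.2 (Optimality of the Rates).** Let $0<\alpha\le1/4$ and $p>2$. For every algorithm, each of the following errors occurs with probability at least $3/8$, for some distribution in the stated class and some $\alpha$-adversary.

1. Error at least $\frac18\max(\alpha/\sqrt n,\,1/\sqrt{nm})$, for $\{\pm1\}$-valued data with $|\mu|\le1/4$.
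2. Error at least $\frac12\big(\alpha/(4n)\big)^{1-1/p}$, for data satisfying (N3) with $K=2$ and $\sigma^2\le2$.

Consequently, suppose an algorithm has error at most $A(\alpha/\sqrt n+1/\sqrt{nm})+e_n$ with probability $2/3$ on the second class, for all $\alpha\le1/4$ and all large $m$. Then $e_n\ge c_{A,p}\,n^{-(p-1)/2}$ for some $c_{A,p}>0$.

So the $1/n$ in (1) is the right additive term under three moments. Under more moments it comes from the use of uniform weights.

Finally, exact unbiasedness needs information about the scale. A rule without it should vote positive when all its inputs equal the same positive number, however small.

**Theorem 6.3 (Scale-Free Rules Have Bias).** Let $\phi:\mathbb R^n\to[-1,1]$ be the expected vote of any rule, and suppose $\phi(a,\dots,a)\ge1/2$ for all $a>0$. Then some mean-zero distribution satisfying (N2) with $K=\sqrt2$ has $|\mathbb E\phi(z_1,\dots,z_n)|\ge6^{-n}/4$.

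## 7 Conclusion

Median and majority-vote algorithms do not need the data to supply symmetric noise. Each machine can create the symmetry by reweighting its losses, at an arbitrarily small cost in variance when no dither is used.

Our results assume identically distributed honest machines and a batch size above a constant $n_0$. We have not optimized the constants or run experiments. Under (N2) and (N3), when $\alpha+m^{-1/2}$ is far below $r$, the residual dominates and an estimator tuned to $\alpha$ can do better. A natural next question is whether weights can remove the bias of one-round methods, which take the median of local minimizers.

## A Proof for Lemma 4.1

Fix a smooth even function $\beta$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\gamma=\varepsilon/6$ and $a=1/(1-\gamma)$, so that $1\le a\le1+2\gamma$. For $\tau\in(0,1/2]$, define

$$
q(t)=\Big(t-\frac{\sin(at)}a\Big)\beta(t/\tau),\qquad k(w)=\frac1{2\pi}\int q(t)\sin(tw)\,dt .
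$$

Then $k$ is an odd Schwartz function, and Fourier inversion gives $\int k(w)\sin(tw)\,dw=q(t)$.

We have $q(t)=\tau^3Q(t/\tau)$, where

$$
Q(y)=\beta(y)\sum_{j\ge1}\frac{(-1)^{j+1}a^{2j}\tau^{2j-2}y^{2j+1}}{(2j+1)!}.
$$

The function $Q$ is supported in $[-2,2]$. It and its first four derivatives are bounded uniformly in $a$ and $\tau$. Four integrations by parts give $|k(w)|\le A_0\tau^4(1+\tau|w|)^{-4}$ for an absolute constant $A_0$. Hence, for an absolute constant $A_1$,

$$
\|k\|_1\le A_1\tau^3,\qquad\int w^2|k(w)|\,dw\le A_1\tau .
$$

Choose $\tau$ with $A_1\tau\le\gamma/2$. Let $W$ have law

$$
(1-\gamma)\,\delta_a+\big(|k(w)|+k(w)\big)\,dw+(\gamma-\|k\|_1)\,\mathcal N(0,1).
$$

Each part is nonnegative, and the total mass is one because $k$ is odd. All moments are finite.

Symmetric measures contribute nothing to the sine transform, so $\mathbb E\sin(tW)=\sin(at)/a+q(t)$. This equals $t$ for $|t|\le\tau$, which is claim 1. Differentiating at zero gives $\mathbb EW=1$. Also $\mathbb EW^2\le a+A_1\tau+\gamma\le1+\varepsilon$, which completes claim 2. The Gaussian part has mass at least $\gamma/2$, so

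$$
|\mathbb Ee^{itW}|\le1-\tfrac\gamma2\big(1-e^{-t^2/2}\big)\le1-\tfrac\gamma8\min(t^2,1).\qquad∎
$$

## B Proof for Theorem 4.3

Put $X=z+u$, $v=\mathbb EX^2=\sigma^2+u^2$ and $S=ns=\sqrt{n\sigma^2+b^2}$. Define

$$
\psi(t)=\mathbb Ee^{itWX},\qquad\zeta(t)=e^{-itu}\psi(t).
$$

We take $n_0\ge144$.

### B.1 Parts 2 and 3

The variable $Y(u)$ has mean $nu$. Since $\mathbb EW^2\le2$, its variance is at most $2S^2+nu^2$. If $nu\ge12S$ and $u>0$, Chebyshev's inequality gives

$$
\Pr\big(Y(u)\le nu/2\big)\le\frac8{144}+\frac4n\le\frac18 .
$$

This proves part 2.

For part 3, take $u=0$. The characteristic function of $Y(0)$ is $\psi(t)^n\chi(bt)$, which vanishes for $|t|\ge4/b$. For smaller $|t|$ we have $|tz|\le\tau$, so $\operatorname{Im}\psi(t)=\mathbb E[tz]=0$. The characteristic function is real everywhere, and $Y(0)$ is symmetric.

### B.2 Part 1

Now $0\le nu\le12S$. Then $nu^2\le S^2$, so

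$$
S^2\le nv+b^2\le2S^2.\tag{3}
$$

**Step 1: Choosing a frequency cutoff.**

- Under (N1), $u\le12B/\sqrt n+96B/(\tau n)\le B$ if $n_0$ is large. So $|X|\le2B$. Set $t_0=4/b$.
- Under (N2), $u\le\sigma$, so $|X|\le2K\sigma$. Set $t_0=\tau/(2K\sigma)$.
- Under (N3), $u\le\sigma$, so $\mathbb E|X|^p\le(2K\sigma)^p$. Define $t_0$ by $t_0^{p-2}\,\mathbb E|X|^p=2^{-p}v$.

In every case,

$$
t_0^2v\le\tfrac14,\qquad\mathbb E\min(t^2X^2,1)\ge\tfrac12t^2v\quad\text{for }0\le t\le t_0.\tag{4}
$$

In the first two cases this follows from $|t_0X|\le\tau\le1/2$. In the third, it follows from $\mathbb E|X|^p\ge v^{p/2}$ and $\min(y^2,1)\ge y^2-|y|^p$.

**Step 2: Bounding the modulus.** Conditioning on $X$ and using Lemma 4.1(3), we get $|\zeta(t)|\le1-\kappa\,\mathbb E\min(t^2X^2,1)$. The expectation is nondecreasing in $t\ge0$, so (4) gives

$$
|\zeta(t)|\le\exp\big(-\tfrac\kappa2v\min(t,t_0)^2\big).
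$$

The support of $\chi$ gives $\chi(bt)\le e^{1-b^2t^2/16}$. Together with (3),

$$
|\zeta(t)|^{n-1}\chi(bt)\le Ce^{-cS^2t^2}\quad\text{for }0\le t\le t_0,\tag{5}
$$

with constants that do not depend on $p$.

We next show that

$$
|\zeta(t)|^n\chi(bt)\le Cr^2\quad\text{for }t\ge t_0.\tag{6}
$$

Under (N1), the left side is zero. Otherwise it is at most $\exp(-\kappa S^2t_0^2/2)$. Under (N2), $St_0=\tau\sqrt n/(2K)$, so (6) holds with $c_0=\kappa\tau^2/16$. Under (N3), $(St_0)^{p-2}\ge4^{-p}/r$, and (6) follows from $e^{-\kappa y^2/2}\le Cy^{-2(p-2)}$.

We may assume $r\le1$ and $St_0\ge1/4$. Both hold under (N1). Under (N2) or (N3), if either fails, the formulas for $St_0$ show that $r$ is bounded below by a positive constant. Part 1 is then trivial for large $C$, since $u/s\le12$.

**Step 3: Bounding the imaginary part.** Write $\operatorname{Im}\psi(t)=tu+E(t)$ for $0\le t\le t_0$. By Lemma 4.1,

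$$
|\mathbb E\sin(yW)-y|\le3|y|\,\mathbf 1\{|y|>\tau\}.
$$

So $E(t)=0$ under (N1) and (N2), while $|E(t)|\le3\tau^{1-p}(2K\sigma t)^p$ under (N3). Next,

$$
\operatorname{Im}\zeta(t)=\big(tu\cos(tu)-\sin(tu)\big)+\big(1-\operatorname{Re}\psi(t)\big)\sin(tu)+E(t)\cos(tu).
$$

We have $|y\cos y-\sin y|\le|y|^3/3$, $u^2\le v$ and $0\le1-\operatorname{Re}\psi(t)\le t^2v$. Hence

$$
|\operatorname{Im}\zeta(t)|\le2uvt^3+|E(t)|.\tag{7}
$$

The cubic term carries a factor $u$. With uniform weights it would be $t^3|\mathbb Ez^3|/6$ instead.

**Step 4: Smoothing and inversion.** Let $h=nu/4+rS$, so that $h\le4S$. If $h=0$, we are under (N1) with $u=0$, and part 3 gives the claim. Otherwise, let $U$ be independent and uniform on $[nu/2,\,nu/2+2h]$. Then $\operatorname{sign}(Y(u)-nu/2)\ge\operatorname{sign}(Y(u)-U)$.

For any integrable random variable $Z$, the Dirichlet integral and bounded convergence give

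$$
\mathbb E\operatorname{sign}Z=\lim_{M\to\infty}\frac2\pi\int_0^M\frac{\mathbb E\sin(tZ)}t\,dt.\tag{8}
$$

Since $nu-\mathbb EU=h-2rS$, we obtain

$$
\frac\pi2\,\mathbb E\operatorname{sign}(Y(u)-U)=\int_0^\infty\operatorname{Im}\big[e^{it(h-2rS)}\zeta(t)^n\big]\,\chi(bt)\operatorname{sinc}(th)\,\frac{dt}t.\tag{9}
$$

**Step 5: High frequencies.** Under (N1), the range $t\ge t_0$ contributes nothing to (9). Otherwise, use (6), $|\operatorname{sinc}(th)|\le1/(th)$ and $h\ge rS$. The contribution has absolute value at most

$$
\frac{Cr^2}{ht_0}\le\frac{Cr}{St_0}\le4Cr .
$$

**Step 6: Low frequencies.** On $[0,t_0]$, replace the bracket in (9) by $e^{ith}(\operatorname{Re}\zeta)^n$. The two differ by at most $|\zeta|^{n-1}(2rSt+n|\operatorname{Im}\zeta|)$. By (5) and (7), the integral changes by at most

$$
C\int_0^{t_0}\Big(rS+nuvt^2+\frac{n|E(t)|}t\Big)e^{-cS^2t^2}\,dt\le Cr+C_1\frac{nuv}{S^3}.
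$$

Here $C_1$ depends only on $W$, and under (N3) we used $n(K\sigma)^p/S^p=r$. By (3), the last term is at most $2C_1u/(ns)$.

After the replacement, the integral equals

$$
\int_0^{t_0}h\operatorname{sinc}^2(th)\,R(t)\,dt,\qquad R(t)=(\operatorname{Re}\zeta(t))^n\chi(bt).
$$

Since $\operatorname{Var}(WX)\le2v$, we have $\operatorname{Re}\zeta(t)\ge1-t^2v$, which is positive on $[0,t_0]$ by (4). So the integrand is nonnegative.

For $t\le1/(4S)\le t_0$, we have $th\le1$ and hence $\operatorname{sinc}^2(th)\ge1/2$. In the same range, $\chi(bt)\ge1-b^2t^2$ and (3) give $R(t)\ge1-t^2(nv+b^2)\ge1/2$. The integral is therefore at least $h/(16S)\ge u/(64s)$.

Combining Steps 4–6,

$$
\frac\pi2\,\mathbb E\operatorname{sign}\big(Y(u)-nu/2\big)\ge\Big(\frac1{64}-\frac{2C_1}n\Big)\frac us-Cr .
$$

Taking $n_0\ge256C_1$ completes the proof. ∎

## C Proofs for Section 5

### C.1 Proof for Theorem 5.4

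We use a covering argument, as Yin et al. do. Call machine $j$ *heavy* if $\sum_i|W_{ij}|>2nm$. By Markov's inequality, this has probability at most $1/m$. By Hoeffding's inequality, with probability at least $1-\delta/2$, the fraction of machines that are heavy or Byzantine is at most

$$
\alpha'=\alpha+1/m+\sqrt{\log(2/\delta)/m}\le1/3 .
$$

Let $\iota=\bar\sigma/(\sqrt d\,nm)$ and $\rho=\iota/(4mL)$. Take a $\rho$-net of $\Theta$ with at most $(1+2\operatorname{diam}(\Theta)/\rho)^d$ points. Apply Theorem 5.2 with $\alpha'$ to every net point and every coordinate, with total failure probability $\delta/2$. The logarithm in each application is at most $C\Lambda$.

Given $\theta\in\Theta$, let $\theta'$ be a net point within distance $\rho$. On a machine that is not heavy, each coordinate of $G_j$ differs between $\theta$ and $\theta'$ by at most $2nmL\rho=n\iota/2$, and $D_j$ is the same. So the reports at $\theta$ are an admissible alteration of the reports at $\theta'$. Also $|\partial_kF(\theta)-\partial_kF(\theta')|\le\iota$. Writing $s_k(\theta')$ for the noise scale of coordinate $k$,

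$$
|\hat g_k(\theta)-\partial_kF(\theta)|\le Cs_k(\theta')\big(\alpha+\sqrt{\Lambda/m}+r\big)+2\iota .
$$

Now take the Euclidean norm and use $\sum_ks_k(\theta')^2\le\bar\sigma^2/n+db^2/n^2$. The term $2\sqrt d\,\iota=2\bar\sigma/(nm)$ is absorbed into $\bar\Delta$. This proves the first claim.

The map $\theta\mapsto\Pi_\Theta(\theta-\nabla F(\theta)/L)$ is a $(1-\lambda/L)$-contraction with fixed point $\theta^*$. Hence

$$
\|\theta_{t+1}-\theta^*\|_2\le(1-\lambda/L)\|\theta_t-\theta^*\|_2+\bar\Delta/L,
$$

and iterating proves the second claim. ∎

### C.2 Proofs for Corollaries 5.6 and 5.7

*Corollary 5.6.* For a unit vector $y$, let $\hat\mu_y$ be the signed median of the pairs $(\langle y,G_j\rangle,D_j)$. Half-spaces in $\mathbb R^{d+1}$ have VC dimension $d+2$. So (2) holds for all $y$ simultaneously, with $\omega=C\sqrt{(d+\log(2/\delta))/m}$. The proof of Theorem 5.2 then gives

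$$
\sup_y|\hat\mu_y-\langle y,\mu\rangle|\le\Delta':=C\sqrt{\|\Sigma\|_{\rm op}/n}\,(\alpha+\omega+r).
$$

Let $\hat\mu$ minimize $x\mapsto\sup_y|\hat\mu_y-\langle y,x\rangle|$. The minimum is at most $\Delta'$, so the triangle inequality gives $\|\hat\mu-\mu\|_2\le2\Delta'$. ∎

*Corollary 5.7.* We have $n\ge n_0$ and $n\bar\epsilon\le2n_0c$. For small $c$, the number of blocks satisfies $m=\lfloor N/n\rfloor\ge N/(2n)\ge C\log(2/\delta)$. The fraction of corrupted blocks is at most $2\epsilon n\le1/3$. Theorem 5.2 bounds the error by

$$
C\sigma\Big(\epsilon\sqrt n+\sqrt{\tfrac{\log(2/\delta)}N}+K^pn^{-(p-1)/2}\Big)\le C\sigma\Big(K\bar\epsilon^{\,1-1/p}+\sqrt{\tfrac{\log(2/\delta)}N}\Big).
$$

The hypothesis implies $K(\log(2/\delta)/N)^{1-1/p}\le\sqrt{\log(2/\delta)/N}$, so $\bar\epsilon$ may be replaced by $\epsilon$. ∎

## D Proofs for Section 6

### D.1 Proof for Theorem 6.1

Normalize $\|w\|_2=1$. By Cauchy–Schwarz, $\sum_iw_i\le\sqrt n$ and $\sum_iw_i^3\ge1/\sqrt n$. Let $Z=\sum_iw_iz_i+Z'$ and $\nu=\operatorname{Var}Z'\le1$. The characteristic function of $Z$ is $R(t)e^{-i\vartheta(t)}$, where

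$$
R(t)=e^{-\nu t^2/2}\prod_i(1+w_i^2t^2)^{-1/2},\qquad\vartheta(t)=\sum_i\big(w_it-\arctan(w_it)\big).
$$

On $(0,\infty)$, $R$ decreases, $\vartheta'$ is positive and increasing, and $\vartheta(t)\le t^3/3$. Substituting $y=\vartheta(t)$ in (8) gives

$$
-\mathbb E\operatorname{sign}Z=\frac2\pi\int_0^\infty H(y)\sin y\,dy,\qquad H(\vartheta(t))=\frac{R(t)}{t\,\vartheta'(t)}.
$$

The function $H$ is decreasing, so every full period contributes a nonnegative amount. The first period contributes $\int_0^\pi(H(y)-H(y+\pi))\sin y\,dy$.

A value $y\le\vartheta(1)$ corresponds to $t\le1$. Since $\vartheta(2)\le8/3<\pi$, the value $y+\pi$ corresponds to $t>2$. Thus $H(y+\pi)\le H(y)/2$ for such $y$, and

$$
-\mathbb E\operatorname{sign}Z\ge\frac1\pi\int_0^1\frac{R(t)\sin\vartheta(t)}t\,dt .
$$

On $[0,1]$ we have $R\ge e^{-1}$. Since $x-\arctan x\ge x^3/6$ there, we also have $\sin\vartheta(t)\ge\vartheta(t)/2\ge t^3/(12\sqrt n)$. Hence

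$$
-\mathbb E\operatorname{sign}Z\ge\frac1{36\pi e\sqrt n}\ge\frac1{320\sqrt n}.
$$

A log-concave density on $\mathbb R$ with variance one is bounded by one (Lovász and Vempala, 2007, Lemma 5.5). The variable $Z$ is log-concave with variance at least one, so its density is at most one. Shifting it by $u\sum_iw_i\le u\sqrt n$ raises the expected sign by at most $2u\sqrt n\le1/(640\sqrt n)$. ∎

### D.2 Proof for Theorem 6.2

Let $P_0$ be uniform on $\{\pm1\}$, and let $P_1$ have mean $\gamma>0$. Suppose that

$$
\operatorname{TV}(P_0^n,P_1^n)\le\alpha/4\qquad\text{or}\qquad\operatorname{TV}(P_0^{nm},P_1^{nm})\le1/4 .
$$

In the first case, couple the two data sets optimally on each machine. By Markov's inequality, they differ on at most $\alpha m$ machines with probability at least $3/4$. On that event, an adversary can turn the $P_0$ data into the $P_1$ data.

In either case, the algorithm's outputs in the two situations are within total variation $1/4$. So in one of them the error is at least $\gamma/2$ with probability at least $3/8$.

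For part 1, let $P_1$ be supported on $\{\pm1\}$. Then $\mathrm{KL}(P_1\|P_0)\le\gamma^2$, and Pinsker's inequality allows $\gamma=\frac14\max(\alpha/\sqrt n,\,1/\sqrt{nm})$.

For part 2, let $q=\alpha/(4n)\le1/16$ and $P_1=(1-q)P_0+q\,\delta_{q^{-1/p}}$. Then $\operatorname{TV}(P_0^n,P_1^n)\le nq=\alpha/4$ and $\gamma=q^{1-1/p}\le1/4$. The variance of $P_1$ lies in $[15/16,2]$. Its centered $L^p$ norm is at most $\sqrt2+1/4\le2\sigma$, so (N3) holds with $K=2$.

For the last claim, take $\alpha=a\,n^{1-p/2}$ with $a\le1/4$, and let $m\to\infty$. This gives

$$
e_n\ge\big(\tfrac12(a/4)^{1-1/p}-Aa\big)\,n^{-(p-1)/2}.
$$

The bracket is positive when $a$ is small enough in terms of $A$ and $p$. ∎

### D.3 Proof for Theorem 6.3

Let $a=1/(6n)$, let $Q$ be the mean-zero distribution on $\{-1,a\}$, and let $P_0$ be uniform on $\{\pm1\}$. For $y\in[0,1]$, let $J(y)$ be the expectation of $\phi$ under $n$ independent draws from $(1-y)P_0+yQ$. This is a polynomial in $y$ of degree at most $n$.

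Under $Q$, all draws equal $a$ with probability at least $5/6$. Hence $J(1)\ge5/12-1/6=1/4$.

The affine map from $[0,1/2]$ onto $[-1,1]$ sends $1$ to $3$. By the extremal property of the Chebyshev polynomial $T_n$,

$$
|J(1)|\le T_n(3)\max_{[0,1/2]}|J|\le6^n\max_{[0,1/2]}|J| .
$$

So $|J(y)|\ge6^{-n}/4$ for some $y\le1/2$. That mixture has mean zero, support in $[-1,1]$ and variance at least $1/2$. It therefore satisfies (N2) with $K=\sqrt2$. ∎
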